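# Between Softmax and Tsallis: Which Parameterizations Give Plain REINFORCE Polylogarithmic Regret?

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the $f$-softargmax parameterizations under which plain REINFORCE has polylogarithmic expected regret. The algorithm uses one trajectory per update and an arbitrary constant step size, without regularization or projection. For regular generators $f$, its regret is polylogarithmic on every finite discounted MDP with a full-support initial distribution if and only if $uf''(u)$ diverges as $u\downarrow0$, but no faster than a power of $\log(1/u)$. Softmax lies on one side of this window and the Tsallis parameterizations lie on the other. Inside the window, when optimal actions are unique,

$$\mathrm{Reg}(T)\sim\frac{|\mathcal S|(|\mathcal A|-1)}{\eta|\mathcal A|}\int_{1/T}^1uf''(u)^2\,du ,$$

whatever the rewards, transitions and discount factor. Every regret bound of order $\omega(\log T)$ is met on all such MDPs by some regular generator, and $O(\log T)$ is met by none.

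## 1 Introduction

A policy gradient method learns from data generated by its own policy. Its parameterization therefore determines both how quickly it abandons an action and how easily it returns to one abandoned by mistake. Softmax balances these effects poorly. With any constant step size it converges almost surely in bandits (Mei et al., 2024), yet rare early mistakes make its expected regret polynomial on some instances (Baudry et al., 2025).

Labbi et al. (2026) studied a larger family, the $f$-softargmax parameterizations. They combine each one with the matching $f$-divergence penalty and a projection, and obtain polynomial sample complexity for Tsallis generators. In their analysis, the penalty and the projection keep all actions in use. This leaves the role of the parameterization open: *for which $f$ does the parameterization alone provide the right amount of exploration?*

The answer depends on $uf''(u)$, the curvature of $f$ relative to that of the entropy. If it stays bounded, noise can bury the best action. If it grows too quickly, bad actions are discarded too slowly. Between these regimes lie policies with stretched-exponential or nearly exponential tails, for which neither failure occurs. We prove three things.

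- **A characterization.** A regular generator gives polylogarithmic regret on all MDPs with full-support initial distribution exactly when it lies in this window. Outside it, two-armed bandits give counterexamples.
- **The exact regret.** We determine the leading term for every constant step size. The algorithm needs neither the action gaps nor $T$, and its expected last-iterate error is $T^{-1+o(1)}$.
- **An analysis without monotone improvement.** An arbitrary step size rules out the usual ascent lemma, and cycles in the MDP rule out backward induction. We use induction on the number of state–action pairs that currently compete.

Our bounds are asymptotic in $T$ for each fixed MDP. We do not claim polynomial dependence on the MDP in the lower-order terms.

## 2 Related Work

**Stochastic softmax policy gradient.** Almost sure convergence for every constant step size is known for bandits (Mei et al., 2024) and finite-horizon MDPs (Robertson et al., 2025). It does not control expected regret. For two arms, Baudry et al. (2025) locate a gap-dependent step size separating logarithmic from polynomial regret. For $K$ arms, Lattimore (2026) proves regret $O(K\log K\log T/\eta)$ when $\eta\le\Delta_{\min}^2/(120\Delta_{\max}\log(KT))$. This is of order $\log^2T$ and requires the gaps. By changing the parameterization, we remove the condition on $\eta$, get arbitrarily close to $\log T$, and cover discounted MDPs.

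**Other parameterizations and regularization.** With exact gradients, softmax converges globally (Agarwal et al., 2021), although it can take exponential time (Li et al., 2023). The escort transform is an earlier alternative (Mei et al., 2020). The $f$-softargmax comes from Blondel et al. (2020) and Roulet et al. (2025). Regularization gives explicit polynomial guarantees for REINFORCE (Zhang et al., 2021; Labbi et al., 2026). These are uniform over instances, but have a much slower rate in $T$.

**Techniques.** We borrow from softmax bandit analyses the conservation of the logit sum and the idea of reading regret from the growth of the optimal logits; see Lattimore (2026). Exponential drift arguments are classical (Hajek, 1982). One lower bound uses the change of measure of Lai & Robbins (1985).

## 3 Background

**Markov decision process.** The sets $\mathcal S,\mathcal A$ are finite, $K=|\mathcal A|\ge2$, and $\gamma\in[0,1)$. Rewards lie in $[0,1]$, with a law depending on the current state–action pair. A bandit is the case $|\mathcal S|=1$, $\gamma=0$. Write $v_\pi,q_\pi$ for the value functions, $\mathsf A_\pi=q_\pi-v_\pi$ for the advantage, and $d_\pi(s)=\sum_i\gamma^i\mathbb P(S_i=s)$ for the occupancy when $S_0\sim\rho$. The performance difference lemma (Kakade & Langford, 2002) states that

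$$v_\pi(\rho)-v_\sigma(\rho)=\sum_{s,a}d_\pi(s)\pi(a|s)\mathsf A_\sigma(s,a).\tag{1}$$

Throughout, we make the same coverage assumption as Labbi et al. (2026).

**Assumption $\mathbf A_\rho$.** $\rho_{\min}:=\min_s\rho(s)>0$.

**Generators.** Let $f\in C^3(0,\infty)$ satisfy $f''>0$ and $f(1)=f'(1)=0$. Its *profile* is

$$M(y):=e^{-y}f''(e^{-y}).$$

We call $f$ *regular* if, as $y\to\infty$, $M$ is eventually monotone and bounded away from zero, and $p:=\lim yM'(y)/M(y)\in[0,\infty]$ exists. A regular generator has exactly one of three types.

| Type | Condition as $y\to\infty$ | Examples |
|---|---|---|
| light | $M$ bounded | KL (softmax), Jensen–Shannon |
| moderate | $M\to\infty$ and $p<\infty$ | $f''(u)=\log^p(e+1/u)/u$, with $p>0$ |
| heavy | $p=\infty$ | Tsallis, with $0<\alpha<1$ |

**Parameterization.** Given a full-support reference policy, set

$$\pi_\theta(a|s)=\pi_{\rm ref}(a|s)\,[f']^{-1}\big(\theta(s,a)-\mu_\theta(s)\big),$$

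where $\mu_\theta(s)$ normalizes the probabilities. Define

$$U(s,a)=\frac{\pi_{\rm ref}(a|s)}{f''(\pi_\theta(a|s)/\pi_{\rm ref}(a|s))},\qquad w(a|s)=\frac{U(s,a)}{\sum_{a'}U(s,a')}.$$

Implicit differentiation gives the score (Labbi et al., 2026):

$$\frac{\partial\log\pi_\theta(a'|s)}{\partial\theta(s,a)}=\frac{U(s,a')}{\pi_\theta(a'|s)}\big(\mathbf 1_{a=a'}-w(a|s)\big).\tag{2}$$

**Plain REINFORCE.** Fix $\eta>0$, any $\theta_0$, and positive integers $H_t\to\infty$, which may grow arbitrarily slowly. At iteration $t$, draw one trajectory of length $H_t$ from $\rho$ and $\pi_t:=\pi_{\theta_t}$, and update

$$\theta_{t+1}=\theta_t+\eta\sum_{i<H_t}\nabla_\theta\log\pi_{\theta_t}(A_i|S_i)\sum_{j=i}^{H_t-1}\gamma^jR_j .\tag{3}$$

This is $f$-PG with the penalty and projection removed. We study

$$e_t:=v_\star(\rho)-v_{\pi_t}(\rho),\qquad \mathrm{Reg}(T):=\sum_{t<T}\mathbb E e_t .$$

## 4 Logit Dynamics

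Define the *depth* of a pair by $x(s,a):=\max_{a'}\theta(s,a')-\theta(s,a)$, and put

$$\Phi(y)=\int_0^yM,\qquad L=\Phi^{-1},\qquad\tau(X)=e^{L(X)} .$$

A pair at depth $X$ has probability of order $1/\tau(X)$, so $\tau(X)$ is the time scale associated with that depth.

The *margin* of a deterministic policy $\sigma$ is

$$m_\sigma(\theta):=\min\{x(s,a):\mathsf A_\sigma(s,a)\ne0\}.$$

It depends on $\sigma$ only through $v_\sigma$. We write $m_\star$ when $\sigma$ is optimal. We exclude MDPs in which every policy is optimal, so margins are finite. Let $D_t=\theta_{t+1}-\theta_t$, and let $\mathbb E_t$ denote expectation given the past.

**Lemma 4.1 (One step).** *Let $f$ be regular.*

1. *We have $\sum_aD_t(s,a)=0$, $\|D_t\|_\infty\le b$ and $\mathbb E_t|D_t(s,a)|\le CU_t(s,a)$, for constants $b,C$.*
2. *We have $\mathbb E_tD_t(s,a)=\eta\,d_{\pi_t}(s)U_t(s,a)\widehat{\mathsf A}_t(s,a)$, where, for each deterministic $\sigma$, $\widehat{\mathsf A}_t\to\mathsf A_\sigma$ uniformly as $\min(t,m_\sigma(\theta_t))\to\infty$.*

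**Lemma 4.2 (Displacement).** *Let $f$ be regular. There is a constant $C_*$, independent of the rewards and transitions, with the following property. From any starting point and for any $X\ge C_*$, with probability at least $1-e^{-X}$, no depth changes by more than $C_*X$ during the next $\tau(X)$ steps.*

The next lemma says that, for moderate $f$, the sign of a deep pair's advantage controls its depth, regardless of how the other logits move. Set $\kappa=2K^2$.

**Lemma 4.3 (Deep pairs).** *Let $f$ be moderate. There are constants $c,C,m_0,t_0>0$ with the following property. Start from any point at any time after $t_0$, and reset the clock to zero. Fix a deterministic $\sigma$, and let $\zeta$ be the first time at which $m_\sigma<m_0$. For $X\ge C$, each statement below holds with probability at least $1-e^{-cX}$.*

- *(a) If $\mathsf A_\sigma(s,a)<0$ and $x_0(s,a)\ge X$, then $x_t(s,a)\ge X/\kappa$ for all $t\le\zeta$.*
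- *(b) If $\mathsf A_\sigma(s,a)>0$ and $x_0(s,a)\le X$, then $x_t(s,a)\le\kappa X$ for all $t\le\zeta$, and $\zeta\le\tau(CX)$.*
- *(c) If $\mathsf A_\sigma(s,a)<0$, then $x_t(s,a)\ge X$ whenever $\tau(CX)\le t\le\zeta$.*

The proofs are in Appendices B and C.

## 5 Regret Analysis

**Locking onto an optimal policy.** Lemma 4.3 describes the process near a deterministic policy. Appendix D extends the analysis to situations in which several states are undecided at once.

**Theorem 5.1.** *Let $f$ be moderate. There are $c,C>0$ such that, for all $X\ge C$,*

$$\mathbb P\big(m_\star(\theta_t)\ge X\text{ for all }t\ge\tau(CX)\big)\ge1-e^{-cX}.$$

*In particular, $e_t\to0$ almost surely.*

Time $T$ corresponds to depth $X_T:=\Phi(\log T)$. Because $M\to\infty$, we have $X_T/\log T\to\infty$. The failure probability is therefore smaller than every power of $1/T$, however small $c$ is. This is why the step size need not be matched to the gaps.

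**The regret law.** Define

$$I_f(T):=\int_{1/T}^1uf''(u)^2\,du=\int_0^{\log T}M(y)^2\,dy .$$

**Theorem 5.2.** *Let $f$ be moderate and $\eta>0$. On every MDP satisfying $\mathbf A_\rho$, we have $\mathrm{Reg}(T)=O(I_f(T))$. If each state has a unique optimal action, then*

$$\mathrm{Reg}(T)\sim\frac{|\mathcal S|(K-1)}{\eta K}\,I_f(T),\qquad \mathbb Ee_T=T^{-1+o(1)}.$$

**Theorem 5.3 (Converse).** *Fix $\eta>0$, an initialization and a reference policy on two arms.*

1. *If $f$ is light, then for every $\varepsilon>0$ some two-armed Bernoulli bandit has $\mathrm{Reg}(T)\ge T^{1-\varepsilon}$ for all large $T$.*
2. *If $f$ is heavy, then every two-armed bandit with distinct means has $\mathrm{Reg}(T)=\Omega\big(\min\{\sqrt T,\Phi(\tfrac13\log T)\}\big)$. This exceeds every power of $\log T$, and is polynomial for Tsallis generators.*

These theorems are proved in Appendices E and F. For softmax, polynomial regret was already established by Baudry et al. (2025).

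**Corollary 5.4 (Characterization).** *For regular $f$ and any $\eta>0$, the following are equivalent: regret is polylogarithmic on every MDP satisfying $\mathbf A_\rho$; regret is polylogarithmic on every two-armed bandit; $f$ is moderate.*

**Specific generators.** For $f''(u)=\log^p(e+1/u)/u$, the policy has a stretched-exponential tail, with $L(x)\sim((1+p)x)^{1/(1+p)}$. When optimal actions are unique, Theorem 5.2 gives

$$\mathrm{Reg}(T)\sim\frac{|\mathcal S|(K-1)}{\eta K(1+2p)}\log^{1+2p}T .$$

One can get still closer to $\log T$.

**Corollary 5.5 (Best possible rate).** *If $\varphi(T)/\log T\to\infty$, some moderate generator has regret $O(\varphi(T))$ for every $\eta>0$ and every MDP satisfying $\mathbf A_\rho$. No regular generator and constant step size give regret $O(\log T)$ on all two-armed bandits.*

## 6 Conclusion

An $f$-softargmax parameterization can give plain REINFORCE nearly logarithmic regret without tuning, and the generators that do so lie strictly between the KL and Tsallis families. The instance then affects only lower-order terms, provided optimal actions are unique. Those terms may be very large, and they hide the cost of increasing $\eta$ or slowing the growth of $M$. Determining their true size is the main question left open.

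# Appendix

## A Notation and Tail Estimates

Constants $c,C>0$ may change between occurrences. Unless stated otherwise, they may depend on the MDP and on the algorithm's parameters. Shifting all logits of a state changes nothing, so by Lemma 4.1(1) we assume $\sum_a\theta_t(s,a)=0$.

Since $-f'(e^{-y})=\Phi(y)$, we have

$$\pi_\theta=\pi_{\rm ref}\,e^{-L(\mu_\theta-\theta)},\qquad U=\pi_\theta/M(L(\mu_\theta-\theta)).$$

The largest ratio $\pi_\theta/\pi_{\rm ref}$ in a state lies in $[1,1/\min\pi_{\rm ref}]$. Thus $\mu_\theta-\theta=x+O(1)$, and only arguments $y\ge\log\min\pi_{\rm ref}$ of $M$ occur. On this range $M$ is bounded away from zero, so $L$ is Lipschitz. For every regular $f$, it follows that

$$\pi_\theta\asymp\frac1{\tau(x)},\qquad U=\frac{\pi_\theta}{M(L(x)+O(1))}\le C\pi_\theta,\qquad\sum_aU(s,a)\asymp1.\tag{4}$$

Now let $f$ be moderate and put $\beta=1/(1+p)$. The standard theorems on regular variation (Bingham et al., 1987, Chapter 1) give, locally uniformly in $r>0$,

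$$\frac{M(ry)}{M(y)}\to r^p,\qquad\int_0^yM^j\sim\frac{yM(y)^j}{jp+1}\quad(j=1,2),\qquad\frac{L(rx)}{L(x)}\to r^\beta.\tag{5}$$

Also $\log x=o(L(x))$, and $L(x)=o(x)$ because $M\to\infty$. Set $h(x)=1/[\tau(x)M(L(x))]$. Then $U\asymp h(x)$, and the following hold.

- **(T1)** $\tau(x)=e^{o(x)}$ and $h(x)=\tau(x)^{-1+o(1)}$.
- **(T2)** For each $k$ there is $C$ such that $x^k\tau(kx)^k\le\tau(Cx)$ for large $x$.
- **(T3)** $h$ is eventually decreasing, and $h((1+\varepsilon)x)/h(x)\to0$ for each $\varepsilon>0$.

## B Basic Estimates

**Proof of Lemma 4.1.** By (2) and (4), scores are bounded and sum to zero in each state. The return multiplying the $i$-th score is at most $\gamma^i/(1-\gamma)$. Given $S_i=s$, the expected absolute value of coordinate $(s,a)$ of that score is

$$\sum_{a'}U(s,a')\,|\mathbf 1_{a=a'}-w(a|s)|\le2U(s,a).$$

Summing over $i$ proves part 1.

Let $q^{(n)}$ be the $n$-step action value of $\pi_t$, and put

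$$\hat q(s,a)=\frac1{d_{\pi_t}(s)}\sum_{i<H_t}\gamma^i\,\mathbb P(S_i=s)\,q^{(H_t-i)}(s,a).$$

Taking expectations in (3) gives the formula in part 2, with $\widehat{\mathsf A}_t(s,a)=\hat q(s,a)-\langle w_t(\cdot|s),\hat q(s,\cdot)\rangle$. Since $d_{\pi_t}\ge\rho_{\min}$,

$$\|\hat q-q_{\pi_t}\|_\infty\le C(H_t+1)\gamma^{H_t}\to0.$$

As $m_\sigma\to\infty$, (4) shows that $\pi_t$ and $w_t$ concentrate on pairs with $\mathsf A_\sigma=0$. By (1), applied from each state, $q_{\pi_t}\to q_\sigma$. Also $\langle w_t(\cdot|s),q_\sigma(s,\cdot)\rangle\to v_\sigma(s)$. This proves part 2. ∎

We will use the following observation twice. Suppose that $0\le\xi_t\le C$ and $\mathbb E_t\xi_t\le p_t$, where the $p_t$ are deterministic and $\sum_tp_t\le C$. Then $\mathbb E_te^{2\xi_t}\le1+C'p_t$, so

$$\mathbb P\Big(\sum_t\xi_t>X\Big)\le C''e^{-2X}.\tag{6}$$

**Proof of Lemma 4.2.** Call a logit *deep* when its depth is at least $X$. Apply (6) to $\xi_t=\sum_{\text{deep}}|D_t(s,a)|$ over $\tau(X)$ steps, with $p_t=C/\tau(X)$. For large $X$, with probability at least $1-e^{-X}$, the total variation of logits while deep is at most $X$. Work on this event, with $X\ge2b$.

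Fix a state and let $\bar\theta_t$ be its largest logit. For a level $\ell$, put $Q_t=\sum_a(\theta_t(s,a)-\ell)_+$. There are two cases.

- If $\bar\theta_t\ge\ell+X+b$, the non-deep logits lie above $\ell$ both before and after the step. Conservation of the sum gives $|Q_{t+1}-Q_t|\le2\xi_t$.
- Otherwise, both $Q_t$ and $Q_{t+1}$ are at most $2KX$.

Taking $\ell=\bar\theta_0$ gives $Q_t\le(2K+2)X$ throughout. Taking $\ell=\bar\theta_0-(2K+3)X$ gives $Q_0\ge(2K+3)X$, so the second case never occurs. Hence $|\bar\theta_t-\bar\theta_0|\le(2K+3)X$.

Whenever a logit is not deep, it is therefore within $(2K+4)X$ of $\bar\theta_0$. Its total movement while deep is at most $X$. Every logit, and thus every depth, changes by $O(X)$. ∎

## C Proof of Lemma 4.3

Fix $(s,a)$, omit $s$, and write $x=x(s,a)$. For nonempty $E\subseteq\mathcal A\setminus\{a\}$, define

$$G_E=|E|\sum_{a'\in E}\big(\theta(a')-\theta(a)\big),\qquad G=\max_EG_E .$$

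We always have $G\le K^2x$, and $G\ge x$ when $x>0$.

**Nearly maximal sets.** Suppose that $x>0$ and $G_E\ge(1-\frac1{2K})G$. Put $k=|E|$. For $a'\notin E\cup\{a\}$, the inequality $G_{E\cup\{a'\}}\le G$ gives

$$(k+1)\big(\theta(a)-\theta(a')\big)\ge(1+1/k)G_E-G\ge G/(4K).$$

Thus $a'$ has depth at least $(1+\frac1{4K^2})x$. By (T3), $U(a')=o(h(x))$ as $x\to\infty$.

Because the logits sum to zero,

$$G_E=-k(k+1)\theta(a)-k\sum_{a'\notin E\cup\{a\}}\theta(a').$$

So $G_E$ involves only $\theta(a)$ and logits that move much more slowly. Let $\varsigma=\operatorname{sign}\mathsf A_\sigma(s,a)$, and let $\xi$ be the next increment of $\varsigma G_E$. For sufficiently large $t_0,m_0$, Lemma 4.1 gives, before time $\zeta$,

$$\mathbb E_t\xi\le-ch(x),\qquad|\xi|\le C,\qquad\mathbb E_t\xi^2\le Ch(x).$$

For a sufficiently small constant $\lambda>0$, it follows that

$$\mathbb E_te^{\lambda\xi}\le1-ch(x).\tag{7}$$

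**A supermartingale.** If $\varsigma=-1$, set $V=e^{-\lambda G}=\min_Ee^{-\lambda G_E}$ and apply (7) to a maximizing set.

If $\varsigma=1$, set $V=\sum_Ee^{\lambda G_E}$. The nearly maximal sets contribute at most $-ch(x)e^{\lambda G}$ to its drift. The other sets contribute at most $Ce^{\lambda G}e^{-\lambda x/(2K)}$, which is negligible by (T1).

Enlarge $m_0$ accordingly, and so that $h$ decreases on $[m_0,\infty)$. In both cases,

$$\mathbb E_tV_{t+1}\le(1-ch(x_t))V_t\qquad(t<\zeta).\tag{8}$$

**Part (a).** Initially $V\le e^{-\lambda X}$, while $x_t<X/\kappa$ implies $V_t\ge e^{-\lambda X/2}$. Apply the maximal inequality to $V_{t\wedge\zeta}$.

**Part (b).** Initially $V\le2^Ke^{\lambda K^2X}$, while $x_t>\kappa X$ implies $V_t\ge e^{2\lambda K^2X}$. The maximal inequality gives the depth bound. Let $\zeta'$ be the earlier of $\zeta$ and the first time at which $x_t>\kappa X$. By (8),

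$$\mathbb E[V_n\mathbf 1_{\zeta'>n}]\le V_0e^{-cnh(\kappa X)}.\tag{9}$$

Before $\zeta'$, we have $e^{-CX}\le V\le e^{CX}$. Hence $\mathbb P(\zeta'>n)\le e^{-X}$ for some $n=O(X/h(\kappa X))$. By (T1) and (T2), $n<\tau(CX)$.

**Part (c).** The bound on $\zeta'$ holds for either sign. Thus, with the required probability, either $\zeta$ occurs or the depth exceeds $\kappa X$ before time $\tau(CX)$. In the second case, apply (a) from that moment. ∎

## D Proof of Theorem 5.1

An event is *$X$-likely* if it has probability at least $1-e^{-cX}$ for all $X\ge C$. It happens *$X$-quickly* if it is $X$-likely to happen within $\tau(CX)$ steps. Constants must be uniform over starting times after $t_0$ and over the allowed starting points, so these statements can be applied at stopping times.

Both notions are unchanged when $X$ is multiplied by a constant. By (T1) and (T2), one may intersect $\tau(CX)$ likely events, or concatenate $O(X)$ quick stages. Enlarge $t_0$ so that $H_t\ge|\mathcal S|$ afterwards.

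### D.1 Leaving a bounded region

**Lemma D.1.** *For $R,Y>0$ there are $n_1,p_1>0$ with the following property. Suppose all pairs used by a deterministic policy $\sigma$ have depth at most $R$. Then, with probability at least $p_1$, within $n_1$ steps we reach a point where*

$$\ell(s):=\theta(s,\sigma(s))-\max_{a\ne\sigma(s)}\theta(s,a)\ge Y\quad\text{for every }s\text{ with }v_\sigma(s)>0.$$

*Proof.* There is $r_0>0$ such that, from each such $s$, following $\sigma$ earns discounted reward at least $r_0$ within $|\mathcal S|$ steps with positive probability. For $J\ge|\mathcal S|$, call an episode *favorable for $s$* if it starts at $s$, earns this reward, and follows $\sigma$ for its first $\min(J,H_t)$ steps. While all $\ell(s')\ge-R-1$, this has probability bounded below by a positive constant depending on $J$ and $R$.

By (2), terms of (3) that follow $\sigma$ cannot decrease any $\ell(s')$. The terms after the first $J$ change it by at most $2b\gamma^J$. If $-R-1\le\ell(s)\le Y+1$, both $\sigma(s)$ and some other action have bounded depth. The first term of a favorable episode then increases $\ell(s)$ by at least some $c_1>0$ independent of $J$.

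Take $n=\lceil(R+Y+2)/c_1\rceil$, and choose $J$ with $2b\gamma^Jn|\mathcal S|\le1$. Require $n$ favorable episodes for each relevant state in turn. The total loss in any $\ell(s')$ is at most $1$, so this sequence has probability bounded below. Each relevant $\ell(s)$ either exceeds $Y+1$ at some point or gains $nc_1$. In both cases it ends at or above $Y$. ∎

### D.2 Induction on the competing pairs

Let $\mathcal N_X$ be the set of pairs with depth at most $X$. It contains at least one action in every state. For such a set $B$, let $\operatorname{val}(B)$ be the largest $v_\sigma(\rho)$ among deterministic policies $\sigma\subseteq B$.

**Proposition D.2.** *For each $k\in\{|\mathcal S|,\dots,|\mathcal S|K\}$ there is $\Lambda_k\ge1$ with the following property. Suppose that initially $|\mathcal N_{\Lambda_kX}|\le k$. Then $X$-quickly we reach $m_\sigma\ge X$ for some $\sigma$ whose value $v_\sigma(\rho)$ is at least the initial $\operatorname{val}(\mathcal N_X)$.*

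*Proof.* For $k=|\mathcal S|$, take $\Lambda_k=1$. The set $\mathcal N_X$ is itself a policy with margin at least $X$.

Assume the statement for $k$ and write $\Lambda=\Lambda_k$. We will choose $\Lambda_{k+1}\ge\Lambda$ last. If $|\mathcal N_{\Lambda X}|\le k$, the induction hypothesis applies. Otherwise, the initial set

$$B:=\mathcal N_{\Lambda X}=\mathcal N_{\Lambda_{k+1}X}$$

has $k+1$ elements. There are finitely many possible sets $B$, so constants may depend on it.

Let $\sigma^+$ and $\sigma^-$ be a best and a worst deterministic policy of the MDP restricted to $B$. Equation (1) and $\mathbf A_\rho$ give three facts.

- **(F1)** On $B$, we have $\mathsf A_{\sigma^+}\le0\le\mathsf A_{\sigma^-}$.
- **(F2)** If $\sigma\subseteq B$ is not best, $B$ contains a pair with $\mathsf A_\sigma>0$. If it is not worst, $B$ contains a pair with $\mathsf A_\sigma<0$.
- **(F3)** A policy whose pairs all have $\mathsf A_\sigma\ge0$, at least one strictly, has greater value at $\rho$ than $\sigma$.

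If $\sigma^+$ and $\sigma^-$ have equal value, then $\mathsf A_{\sigma^+}=0$ on $B$ and we are already done. Assume otherwise, and define

$$z:=\max_{(s,a)\in B}x(s,a),\qquad X':=\kappa\Lambda^2X.$$

An *intrusion* occurs when a pair outside $B$ has depth at most $2X'$. In Steps 1–4, an intrusion ends the argument and counts as success. The constants in these steps therefore do not depend on $\Lambda_{k+1}$.

If $m_\sigma>0$, a policy choosing the largest logits has the same value function as $\sigma$. Before an intrusion, we may therefore take $\sigma\subseteq B$.

**Step 1: widening the best margin.** *If $m_{\sigma^+}\ge Y$ with $Y\le X'$, it is $Y$-likely that $m_{\sigma^+}>X'$ within $\tau(CX)$ steps.*

By (F1) and Lemma 4.3(a), the pairs of $B$ with nonzero advantage keep depth at least $Y/\kappa>m_0$ through time $\zeta$. Hence $\zeta$ cannot precede an intrusion. Lemma 4.3(c), at level $2X'$, proves the claim.

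**Step 2: policy iteration.** *The same conclusion holds if $\Lambda Y\le X'$, $m_{\sigma^-}\le Y$ and $\Lambda Y<z\le2X'$.*

Here $\mathcal N_{\Lambda Y}\subsetneq B$. By (F1) and (F3), $\operatorname{val}(\mathcal N_Y)>v_{\sigma^-}(\rho)$. The induction hypothesis therefore gives, $Y$-quickly, a policy $\sigma\subseteq B$ that is not worst and has margin at least $Y$. By Lemma 4.2, it is $X$-likely that $z$ remains $O(X)$.

Suppose now that $\sigma$ is neither worst nor best and that $m_\sigma\ge Y_1$, where $Y_1\le Y$ is a constant multiple of $Y$. Put $Y_2=Y_1/(2\kappa\Lambda)$, which exceeds $m_0+2b$ for large $Y$.

By (F2), some pair with positive advantage has depth $O(X)$. Lemma 4.3(b) shows that $m_\sigma$ falls to $Y_2$ or below $X$-quickly. Stop the first time it does. Depths change by at most $2b$ per step, so this time precedes $\zeta$.

By Lemma 4.3(a), it is $Y$-likely that every pair with negative advantage still has depth at least $2\Lambda Y_2$. This has two consequences.

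- One such pair belongs to $B$, by (F2). Hence $\mathcal N_{\Lambda Y_2}\subsetneq B$.
- The pair attaining the margin has positive advantage, while the pairs of depth zero have zero advantage. By (F3), $\operatorname{val}(\mathcal N_{Y_2})>v_\sigma(\rho)$.

The induction hypothesis now gives a strictly better policy with margin at least $Y_2$. Lemma 4.2 again keeps $z=O(X)$. After at most $K^{|\mathcal S|}$ repetitions, we have $m_{\sigma^+}\ge cY$, and Step 1 applies.

**Step 3: separating the logits.** *From any point with $z\le X'$, we reach $z>X'$ $X$-quickly.*

By (F2), $m_{\sigma^+}>X'$ implies $z>X'$. Fix a *constant* $Y\ge m_0$ so large that Steps 1 and 2 succeed with probability at least $1/2$ for all large $X$.

By (F2) and Lemma 4.3(b), we reach $m_{\sigma^-}<m_0$ $X$-quickly. Suppose $z$ has not yet exceeded $X'$. If $z>\Lambda Y$, apply Step 2.

If $z\le\Lambda Y$, apply Lemma D.1 to $\sigma^+$. In states with $v_{\sigma^+}(s)=0$, all pairs of $B$ have zero advantage, by (F1) and nonnegativity of rewards. The lemma therefore gives $m_{\sigma^+}\ge Y$ with probability at least $p_1$, and Step 1 applies.

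In either case, a trial of length $\tau(CX)$ succeeds with conditional probability at least some constant $p_0>0$. The probability that $\lceil X\rceil$ consecutive trials all fail is at most $(1-p_0)^X$.

**Step 4: avoiding the worst policy.** Initially $m_{\sigma^-}\le z\le\Lambda X$. We claim it is $X$-likely that

$$m_{\sigma^-}\le\kappa\Lambda X\tag{10}$$

throughout Step 3.

If (10) fails, consider the last earlier time $t_1$ at which $m_{\sigma^-}\le\Lambda X$. The pair attaining the margin at $t_1$ belongs to $B$, so its advantage is positive. The margin stays above $m_0$ from $t_1$ until the failure, when this pair has depth greater than $\kappa\Lambda X$. For each fixed $t_1$, Lemma 4.3(b) bounds the probability of such an excursion by $e^{-cX}$. A union bound over the $\tau(CX)$ possible values of $t_1$ proves the claim.

When $z$ first exceeds $X'$, the hypotheses of Step 2 thus hold with $Y=\kappa\Lambda X$. We conclude that $X$-quickly either $m_{\sigma^+}>X'\ge X$ or an intrusion occurs. Moreover, $v_{\sigma^+}(\rho)=\operatorname{val}(B)$, and $B$ contains the initial $\mathcal N_X$.

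**Step 5: excluding intrusions.** The time bound just obtained is $\tau(C_1X)$, with $C_1$ independent of $\Lambda_{k+1}$. Choose

$$\Lambda_{k+1}=2\kappa\Lambda^2+C_*C_1 .$$

By Lemma 4.2, it is $X$-likely that no intrusion occurs in this time. ∎

To prove Theorem 5.1, apply Proposition D.2 at time $t_0$, with $k=|\mathcal S|K$ and scale $\kappa X$. Since increments are bounded, all pairs lie in $\mathcal N_{\kappa X}$ for large $X$. We therefore reach $m_\star\ge\kappa X$ $X$-quickly. Every nonzero advantage of an optimal policy is negative, so Lemma 4.3(a) keeps $m_\star\ge X>m_0$ through time $\zeta$. This forces $\zeta=\infty$. Letting $X\to\infty$ and using (1) and (4) gives almost sure convergence. ∎

## E Proof of Theorem 5.2

Events indexed by $T$ hold *with overwhelming probability* (w.o.p.) if they fail with probability $O(T^{-k})$ for every $k$. Every $X_T$-likely event has this property.

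Let $\Delta=-\mathsf A_{\sigma^\star}$ for an optimal $\sigma^\star$. Theorem 5.1 and Lemma 4.2 give, w.o.p.,

$$cX_T\le m_\star(\theta_T)\le\max_{s,a}x_T(s,a)\le CX_T .\tag{11}$$

### E.1 The upper bound

Put $\Theta_t=-\sum_{\Delta(s,a)>0}\theta_t(s,a)$ and $g_t=\mathbb E[\Theta_{t+1}-\Theta_t]$. By (1),

$$e_t=\sum_{s,a}d_{\pi_t}(s)\pi_t(a|s)\Delta(s,a).$$

On the event (11) at time $t$, Lemma 4.1 and (4) give

$$\mathbb E_t[\Theta_{t+1}-\Theta_t]=(1+o(1))\,\eta\sum_{s,a}\frac{d_{\pi_t}(s)\pi_t(a|s)\Delta(s,a)}{M(L(x_t(s,a))+O(1))}.\tag{12}$$

By (5), the denominators are $O(M(\log t))$. Both $e_t$ and the increment of $\Theta_t$ are always bounded. For large $t$, we obtain

$$\mathbb Ee_t/M(\log t)\le Cg_t+O(t^{-2}).$$

Also $\mathbb E\Theta_T=O(X_T)$, by (11) and the deterministic bound $|\Theta_T|=O(T)$. Summing, and using the eventual monotonicity of $M$ together with (5), gives

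$$\mathrm{Reg}(T)=O\big(M(\log T)X_T\big)=O(I_f(T)).$$

### E.2 The location of the logits

From now on, optimal actions are unique.

**Lemma E.1.** *For each $\varepsilon>0$ and each suboptimal pair, $|x_T(s,a)/X_T-1|\le\varepsilon$ w.o.p.*

*Proof.* We may assume that $\varepsilon$ is small.

**Lower bound.** Put $y_t=\theta_t(s,\sigma^\star(s))-\theta_t(s,a)$. This equals $x_t(s,a)$ when $m_\star>0$. By conservation, $y_t$ is a linear combination of the suboptimal logits of $s$, with negative coefficients.

While $m_\star\ge m_0$, its increment has conditional mean at least $c\sum_{a'\ne\sigma^\star(s)}U_t(s,a')$, and second moment at most a constant times this sum. Hence (8) holds for $V_t=e^{-\lambda y_t}$, with $\lambda$ small enough.

Start at time $\lfloor T/2\rfloor$. By Theorem 5.1, w.o.p. the margin never again falls below $m_0$. The argument of (9) shows that, w.o.p., $y_t$ reaches $(1-\varepsilon/2)X_T$ within

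$$\frac{CX_T}{h((1-\varepsilon/2)X_T)}=T^{(1-\varepsilon/2)^\beta+o(1)}<T/2$$

steps. By the maximal inequality, w.o.p. it does not subsequently fall by $\varepsilon X_T/2$.

**Upper bound.** By (5) and (11), we can choose $\nu\in(0,1)$ so that $\|\theta_{T_1}\|_\infty\le\varepsilon X_T$ w.o.p., where $T_1=\lceil T^\nu\rceil$. By a union bound, the lower bound holds w.o.p. at all times $t\in[T_1,T]$. At these times,

$$\theta_t(s,\sigma^\star(s))=\frac1K\sum_{a'}x_t(s,a')\ge(1-1/K)X_t-\varepsilon X_T .$$

Consequently,

$$\theta_t(s,a)\le-X_t/K-2\varepsilon X_T\quad\Longrightarrow\quad x_t(s,a)\ge(1+\varepsilon)X_t.\tag{13}$$

At such a depth, $U_t(s,a)\le t^{-(1+\varepsilon)^\beta+o(1)}$, which is summable. By (6), the total variation accumulated at these depths is at most $\varepsilon X_T$ w.o.p.

The premise of (13) is false at $T_1$. Considering the last time up to $T$ at which it is false gives

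$$\theta_T(s,a)\ge-X_T/K-3\varepsilon X_T-b$$

for every suboptimal $a$. Conservation then gives $x_T(s,a)\le(1+4K\varepsilon)X_T$ for large $T$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

### E.3 The leading constant

Lemma E.1, (4) and (5) give $\mathbb Ee_T=T^{-1+o(1)}$. Since $\Theta_T=\sum_s\theta_T(s,\sigma^\star(s))$, they also give

$$\mathbb E\Theta_T=c_KX_T+o(X_T),\qquad c_K:=|\mathcal S|(1-1/K).$$

For every fixed $\varepsilon>0$, the relevant denominators in (12) are now w.o.p. within a factor $1\pm\varepsilon$ of $M(\log t)$. Therefore

$$\eta\,\mathrm{Reg}(T)=(1+o(1))\sum_{1\le t<T}M(\log t)\,g_t+O(1).$$

Because $M$ is eventually nondecreasing, summation by parts shows that replacing $g_t$ by $c_K(X_{t+1}-X_t)$ changes the sum by $o(M(\log T)X_T)=o(I_f(T))$. Finally,

$$\sum_{1\le t<T}M(\log t)(X_{t+1}-X_t)=\sum_{1\le t<T}M(\log t)\int_{\log t}^{\log(t+1)}M\sim I_f(T).\qquad∎$$

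## F Lower Bounds and Corollaries

**Proof of Theorem 5.3(1).** Here $U\asymp\pi$. For $0<\Delta\le1/4$, let $P$ and $P'$ be the laws of the process under Bernoulli means $(\frac12-\Delta,\frac12)$ and $(\frac12+\Delta,\frac12)$. In this proof, $c,C,C'$ do not depend on $\Delta$.

Put $\underline\pi_t=\min(\pi_t(1),\pi_t(2))$. Under $P$, (2) and Lemma 4.1 give

$$\mathbb E_tD_t(2)=\eta\Delta\frac{U_t(1)U_t(2)}{U_t(1)+U_t(2)}\ge c\Delta\underline\pi_t,\qquad\mathbb E_tD_t(2)^2\le C\underline\pi_t .$$

Since $M$ is bounded, Lemma 4.2 with $X=C\log T$ gives $\mathbb E\theta_T(2)\le C'\log T$. Hence

$$\mathbb E\sum_{t<T}\underline\pi_t\le C\log T/\Delta.\tag{14}$$

For small $\lambda$, depending on $\Delta$, the process $e^{-\lambda\theta_t(2)}$ is a supermartingale whose expected decrease is at least a positive multiple of $\underline\pi_te^{-\lambda\theta_t(2)}$. It converges almost surely, and summability of these decreases forces its limit to be zero. Thus $\pi_t(1)=\underline\pi_t$ eventually.

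By (14) and Markov's inequality, the event $\mathcal E_T$ that arm 1 is pulled at most $n=\lceil C'\log T/\Delta\rceil$ times in the first $T$ rounds has $P$-probability at least $2/3$ for large $T$.

The log-likelihood ratio of $P$ to $P'$ is a sum of i.i.d. terms, one per pull of arm 1. Their mean is $2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2$. By the strong law, with probability tending to one, the first $n$ partial sums are all at most $17\Delta^2n$. Changing measure gives

$$P'(\mathcal E_T)\ge\tfrac12e^{-17\Delta^2n}\ge cT^{-17C'\Delta}.$$

Under $P'$, the regret is at least $\Delta(T-n)P'(\mathcal E_T)$. Choose $\Delta<\varepsilon/(17C')$. ∎

**Proof of Theorem 5.3(2).** Let arm 1 be suboptimal by $\Delta$. For $t\le T$, Lemma 4.1 and (4) give

$$\mathbb Ex_t(1)\le C+C\sum_{j<t}\mathbb E\pi_j(1)\le C+C\,\mathrm{Reg}(T)/\Delta .$$

If $\mathrm{Reg}(T)<\Delta\sqrt T/2$, some $t<T$ satisfies $\mathbb E\pi_t(1)<1/(2\sqrt T)$. With probability at least $1/2$, we then have $\pi_t(1)\le T^{-1/2}$. By (4), this implies $x_t(1)\ge\Phi(\frac13\log T)$ for large $T$, which proves the bound.

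When $p=\infty$, both $M$ and $\Phi$ grow faster than every power. For Tsallis generators, $M(y)=e^{(1-\alpha)y}$. ∎

**Proof of Corollaries 5.4 and 5.5.** For moderate $f$, (5) shows that $I_f(T)$ is polylogarithmic and that $I_f(T)/\log T\to\infty$. Theorems 5.2 and 5.3 therefore give Corollary 5.4 and the negative part of Corollary 5.5.

For the positive part, choose $y_1>0$ and $y_{j+1}\ge2y_j$ such that $\varphi(T)\ge(j+1)^2\log T$ whenever $\log T\ge y_j$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Set

$$M(y)=1+\sum_{j\ge1}\chi(y/y_j),\qquad f''(u)=M(\log(1/u))/u .$$

Then $M$ is nondecreasing and unbounded, and $yM'(y)$ is bounded. Thus $f$ is moderate with $p=0$. Since $M\le j+1$ on $[y_j,y_{j+1}]$, for large $T$ we have

$$I_f(T)\le M(\log T)^2\log T\le\varphi(T).$$

Theorem 5.2 completes the proof. ∎
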